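# CSZO: Two Scales Are Near-Optimal for Mean-Square Smooth Zeroth-Order Optimization with One Line per Mini-Batch

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-scale zeroth-order (ZO) methods evaluate a mini-batch at several perturbation scales along one direction. We determine, up to logarithmic factors, the best worst-case rate of any such method. The task is to reach expected gradient norm $\gamma$ on a nonconvex loss over $\mathbb R^d$ with initial gap $\Delta$, gradient variance $\sigma^2$ and mean-square smoothness $L$. The algorithm may observe each fresh mini-batch loss on an entire line of its choice. When $\gamma$ is below a constant multiple of $\min\{\sigma,\sqrt{\Delta L}\}$ and $d$ is at least polylogarithmic in the parameters, the optimal number of mini-batches is

$$\widetilde\Theta\left(\frac{d\sigma^2}{\gamma^2}+\min\left\{\frac{d\,\Delta L\sigma^2}{\gamma^4},\ \frac{d^{5/4}\Delta L\sigma}{\gamma^3}\right\}\right).$$

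Thus one scale is near-optimal for $\gamma\ge\sigma d^{-1/4}$, and two scales are near-optimal throughout the regime. The upper bound is attained by CSZO, a method that subtracts finite differences taken at two scales. Methods that observe only a convex mixture of finite differences need $\widetilde\Omega(d\Delta L\sigma^2\gamma^{-4})$ mini-batches in the same regime, however they schedule their scales and weights.

## 1 Introduction

Zeroth-order (ZO) optimization trains a model from loss values alone, and has become a practical way to fine-tune large language models (Malladi et al., 2023). Its basic operation is a finite difference of a mini-batch loss along one direction, at one perturbation scale.

The recent MSZO method (Anonymous, 2026) adds a second scale along the same direction and on the same mini-batch. Its authors report that a single small scale is adequate early in training, while a mixture of two scales is better later. Their convergence bound does not show an advantage for the mixture, since it only worsens as the larger scale gains weight. This leaves three questions. When does a second scale help? How much can it help? Would further scales help more?

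In this work, we answer these questions in the minimax sense, under bounded variance and mean-square smoothness. To cover every multi-scale design at once, we give the algorithm the restriction of each fresh mini-batch loss to a whole line. This includes any number of adaptively chosen scales, exact line search, and any derivatives along the line.

Our contributions are as follows. The lower bounds and optimality claims require $\gamma\lesssim\min\{\sigma,\sqrt{\Delta L}\}$ and at least polylogarithmic dimension.

- We propose contrasted-scale ZO optimization (CSZO), which uses two scales on one line per mini-batch and needs $\widetilde O(d^{5/4}\gamma^{-3})$ mini-batches for fixed $\Delta,L,\sigma$. To our knowledge, the best earlier rate with one line per mini-batch was $O(d\gamma^{-4})$.
- We prove a lower bound for whole-line observations that matches CSZO in all five parameters, up to logarithms. The exponent $5/4$ is therefore intrinsic. A second scale starts to give a polynomial gain at $\gamma\approx\sigma d^{-1/4}$, and further scales gain at most logarithmic factors.
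- We prove that convex mixtures of finite differences, including the MSZO estimator under any schedule, cannot improve on $d\gamma^{-4}$ by more than logarithmic factors.

If the target accuracy is read as the stage of training, these results give a worst-case counterpart of the stage dependence reported for MSZO. They also show that obtaining the gain requires more than averaging the scales.

## 2 Related Work

**Perturbation scales.** Single-scale estimators give the $O(d\gamma^{-4})$ rate of Ghadimi & Lan (2013). Signed combinations of scales are a classical way to cancel bias (Fabian, 1967), and Ma & Huang (2025) remove bias by sampling from a telescoping series of scales. We use signed combinations and random telescoping to cancel mini-batch noise. We also use the smoothing identity of Flaxman et al. (2005) and the concentration of symmetric differences on the sphere (Shamir, 2017). The MSZO analysis similarly applies a Poincaré inequality to an odd function of the direction.

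**Variance reduction.** ZO versions of SPIDER reach $O(d\gamma^{-3})$ with smooth samples (Fang et al., 2018; Ji et al., 2019). They evaluate the same sample around two different iterates, so their queries are not collinear. Our outer loop is that of SPIDER, with increments supplied by Hessian-vector estimates as in Arjevani et al. (2020). The new ingredient is how those estimates are obtained from lines.

**Lower bounds.** Duchi et al. (2015) prove convex ZO lower bounds by the coordinate-flipping argument that we also use. Carmon et al. (2020) and Arjevani et al. (2023) construct hard chains for stationarity, and we borrow Bernoulli thinning from the latter. Zhou et al. (2026) and Ou et al. (2026) build recursive hidden paths in fixed dimension for noiseless oracles.

The closest result is that of Xia & Yuan (2026), which follows bounded-domain work of Zhang et al. (2026). They prove an $\Omega(d\gamma^{-4})$ bound for a smooth population loss with Lipschitz samples, allowing arbitrary sample reuse. Our proof shares their outline: one hidden direction per stage, Gaussian masking, and a stagewise simulation. Their class has no mean-square smoothness constraint, and with that constraint sample reuse gives $d\gamma^{-3}$. We therefore need noise that is mean-square smooth and yet hides the signal on every line.

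## 3 Analysis of Multi-Scale Queries

### 3.1 Preliminaries

Let $\mathcal L(\cdot;\mathcal B)\in C^1(\mathbb R^d)$ be the loss on a mini-batch $\mathcal B$, and let $\mathcal L=\mathbb E\,\mathcal L(\cdot;\mathcal B)$. For a unit vector $z$, define the finite difference and the *contrast*

$$D_\epsilon(x,z)=\frac{\mathcal L(x+\epsilon z;\mathcal B)-\mathcal L(x-\epsilon z;\mathcal B)}{2\epsilon},\qquad K_{a,b}(x,z)=D_a(x,z)-D_b(x,z).$$

Both terms of a contrast use the same mini-batch.

In each query, the algorithm chooses $x$, $z$ and any scales and weights, using its past observations and its own randomness. A fresh independent mini-batch is then drawn. We consider three kinds of answer.

- A **mixture query** returns $\sum_i\beta_iD_{\epsilon_i}(x,z)$, for finitely many scales and weights $\beta_i\ge0$ with $\sum_i\beta_i=1$.
- A **two-scale query** returns both $D_{\epsilon_s}(x,z)$ and $D_{\epsilon_l}(x,z)$.
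- A **line query** returns the whole function $t\mapsto\mathcal L(x+tz;\mathcal B)$.

MeZO (Malladi et al., 2023) and MSZO use mixture queries, since the length of a Gaussian direction can be absorbed into the scales. A two-scale query takes the same four evaluations as a second-stage MSZO step. A line query determines both of the other answers.

### 3.2 Where the Factor $d^{1/4}$ Comes From

We first explain the mechanism informally. A contrast vanishes on affine functions, so its noise is governed by $L$ and not by $\sigma$. At scale $r$, its size is at most $Lr$ in a fixed direction. Because it is odd in $z$, its size in a random direction is only about $Lr/\sqrt d$.

Variance reduction requires knowing how the gradient changes along the update direction $v$. This reduces to estimating the gradient in $x$ of $K_{h,2h}(x,v)$. Moving $x$ randomly by a distance $r$ estimates a smoothed version of that gradient, with variance of order $d^2L^2h^2/r^2$. Contrasts in random directions remove the smoothing bias, with variance of order $dL^2r^2/h^2$. The two balance at $r/h=d^{1/4}$. The same balance appears in the lower bound (Lemma 4).

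## 4 The Proposed Contrasted-Scale ZO Method

Let $\mathcal L_a(x)$ be the average of $\mathcal L$ over the ball of radius $a$ around $x$. Fix a small $\delta>0$ and put $g=\nabla\mathcal L_\delta$. For a center $x$ and a unit vector $v$, we want to estimate

$$A_h=\frac{g(x+hv)-g(x-hv)}{2h}.$$

With $h_j=2^jh$ and an integer $m\ge1$,

$$A_h=A_{h_m}+\sum_{j=0}^{m-1}\left(A_{h_j}-A_{2h_j}\right).\tag{1}$$

Let $w$ be uniform on the unit sphere, and let $c_{\pm1}=\pm\frac12$ and $c_{\pm2}=\mp\frac14$. For a scale $a$, put $r=d^{1/4}a$ and define

$$U_a=\frac dr\,K_{a,2a}(x+rw,v)\,w+\frac da\sum_{i\in\{\pm1,\pm2\}}c_i\,K_{\delta,r}(x+iav,w)\,w.\tag{2}$$

Draw $j$ uniformly from $\{0,\dots,m-1\}$ and set

$$\widehat A(x,v)=m\,U_{h_j}+\frac d{2h_m}\big[D_\delta(x+h_mv,w)-D_\delta(x-h_mv,w)\big]w.\tag{3}$$

This takes seven two-scale queries, each with its own mini-batch.

Write $S=\sigma/\gamma$ and $M=\Delta L/\gamma^2$, and choose

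$$\eta=\frac\gamma{4L},\quad h=\frac\eta2,\quad\delta=\frac\gamma{32L\sqrt d},\quad T=\lceil16M\rceil,\quad m=\lceil\log_2(48M+8S)\rceil,$$

$$Q=\left\lceil\frac S{md^{1/4}}\right\rceil,\quad B=\lceil1024S^2\rceil,\quad b=\lceil400Qm^2d^{3/2}\rceil.$$

**Algorithm 1 (CSZO).** Start from $\theta_0=0$. For $t=0,\dots,T-1$:

1. If $Q$ divides $t$, let coordinate $i$ of $\widehat g_t$ be the mean of $B$ independent copies of $D_\delta(\theta_t,e_i)$.
2. Otherwise, let $\widehat g_t=\widehat g_{t-1}+\eta\bar A$, where $\bar A$ is the mean of $b$ independent copies of $\widehat A\big((\theta_{t-1}+\theta_t)/2,\,v_{t-1}\big)$.
3. Set $v_t=-\widehat g_t/\|\widehat g_t\|$, or any unit vector if $\widehat g_t=0$. Set $\theta_{t+1}=\theta_t+\eta v_t$.

Return a uniformly chosen point of $\theta_0,\dots,\theta_{T-1}$.

## 5 Complexity Analysis

**Assumption 1 (Mean-Square Smoothness).** For all $x,y$, we have $\mathbb E\|\nabla\mathcal L(x;\mathcal B)-\nabla\mathcal L(y;\mathcal B)\|^2\le L^2\|x-y\|^2$.

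**Assumption 2 (Bounded Variance and Gap).** For all $x$, the vector $\nabla\mathcal L(x;\mathcal B)$ has mean $\nabla\mathcal L(x)$ and total variance at most $\sigma^2$. Moreover, $\mathcal L(0)-\inf\mathcal L\le\Delta$.

Let $N_{\rm mix}$, $N_{\rm two}$ and $N_{\rm line}$ be the smallest numbers of queries of each kind with which a randomized algorithm guarantees $\mathbb E\|\nabla\mathcal L(\widehat\theta)\|\le\gamma$ on every such instance. The algorithm knows the parameters. Clearly $N_{\rm line}\le\min\{N_{\rm two},N_{\rm mix}\}$. Below, $c$ and $C$ denote positive universal constants, and $\Lambda=\log(dMS)$.

**Lemma 1 (Mean and Second Moment of the Estimator).** *Suppose Assumptions 1 and 2 hold, $d\ge2$, $\delta\le h$, and $Lh_m\ge\|\nabla\mathcal L(x)\|+\sigma$. Then*

$$\mathbb E\widehat A=A_h,\qquad\mathbb E\|\widehat A\|^2\le100\,m^2d^{3/2}L^2.$$

**Theorem 1 (Convergence of CSZO).** *Suppose Assumptions 1 and 2 hold, $d\ge2$ and $S,M\ge1$. CSZO returns a point with $\mathbb E\|\nabla\mathcal L(\widehat\theta)\|\le\gamma$, and its query count gives*

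$$N_{\rm two}\le C\left(dS^2+dMS\min\{S,\ \Lambda d^{1/4}\}\right).$$

*Running it with $Q=1$ gives $N_{\rm mix}\le CdMS^2$.*

The lower bounds hold in the following regime, where $C_0$ is a sufficiently large universal constant:

$$S\ge C_0,\qquad M\ge C_0,\qquad d\ge C_0\Lambda^2.\tag{4}$$

**Theorem 2 (Lower Bound for Whole Lines).** *Under (4),*

$$N_{\rm line}\ge c\left(dS^2+\Lambda^{-2}\,dMS\min\{S,\ d^{1/4}\}\right).$$

**Theorem 3 (Lower Bound for Mixtures).** *Under (4), $N_{\rm mix}\ge c\,\Lambda^{-2}dMS^2$.*

**Corollary 1 (The Transition).** *Suppose (4) holds and $S\le M$. Up to powers of $\Lambda$, the complexities are:*

| | $\gamma\ge\sigma d^{-1/4}$ | $\gamma\le\sigma d^{-1/4}$ |
|---|---|---|
| $N_{\rm mix}$ | $d\Delta L\sigma^2/\gamma^4$ | $d\Delta L\sigma^2/\gamma^4$ |
| $N_{\rm two}$ and $N_{\rm line}$ | $d\Delta L\sigma^2/\gamma^4$ | $d^{5/4}\Delta L\sigma/\gamma^3$ |

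**Remark 1 (Lines Versus Planes).** Suppose one mini-batch may be evaluated at the four corners of a parallelogram. Then $\frac d{2h}[D_\delta(x+hv,w)-D_\delta(x-hv,w)]w$ is unbiased for $A_h$, and the argument for (5) below bounds its second moment by $2dL^2$. Algorithm 1 with $Q=\lceil S\rceil$ and $b=8Qd$ then recovers the SPIDER rate $O(dS^2+dMS)$. In the setting of Corollary 1, four points in a plane therefore beat an entire line by a factor $\min\{S,d^{1/4}\}$, up to logarithms.

Appendix A proves the upper bounds, and Appendix B proves the lower bounds.

## 6 Conclusion

Under Assumptions 1 and 2 and in regime (4), we determined the complexity of ZO optimization with one line per fresh mini-batch, up to logarithmic factors. One scale suffices down to accuracy $\sigma d^{-1/4}$, and two contrasted scales suffice beyond it.

These are worst-case results in exact arithmetic, and they do not contradict the empirical gains of mixtures on particular models. CSZO stores a gradient estimate and places some queries away from the current iterate, so it uses more memory than MSZO. We have not tested it experimentally. The hard instance of Theorem 2 is smooth in mean square. Whether the same bound holds when every sample is $L$-smooth remains open.

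## A Proofs of the Upper Bounds

Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. By Jensen's inequality, $\mathcal L$ is $L$-smooth.

### A.1 Proof of Lemma 1

Let $0<a\le b$. Since $D_a(x,z)=\frac12\int_{-1}^1\langle\nabla\mathcal L(x+atz;\mathcal B),z\rangle\,dt$, Assumption 1 gives $\|K_{a,b}(x,z)\|_{L^2}\le Lb$ for each unit $z$.

For a fixed mini-batch, $D_a(x,w)$ is odd in $w$, and

$$\nabla_wD_a(x,w)=\tfrac12\big[\nabla\mathcal L(x+aw;\mathcal B)+\nabla\mathcal L(x-aw;\mathcal B)\big].$$

The Poincaré inequality on the sphere states that $\operatorname{Var}\phi(w)\le\mathbb E\|\nabla\phi(w)\|^2/(d-1)$. Applying it and then averaging over $\mathcal B$ gives

$$\|K_{a,b}(x,w)\|_{L^2}\le\sqrt{\tfrac2d}\,Lb,\qquad\|D_a(x,w)\|_{L^2}\le\sqrt{\tfrac2d}\,\big(\|\nabla\mathcal L(x)\|+\sigma+La\big).\tag{5}$$

**Mean.** By the divergence theorem, $\mathbb E[\frac dr\mathcal L(x+rw)w]=\nabla\mathcal L_r(x)$. Hence also $\mathbb E[d\,D_r(x,w)w]=\nabla\mathcal L_r(x)$. Since $\mathbb EK_{a,2a}(x,v)=\frac1a\sum_ic_i\mathcal L(x+iav)$, the two terms of (2) have means

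$$\frac1a\sum_ic_i\nabla\mathcal L_r(x+iav)\qquad\text{and}\qquad\frac1a\sum_ic_i(\nabla\mathcal L_\delta-\nabla\mathcal L_r)(x+iav).$$

Their sum is $A_a-A_{2a}$. The last term of (3) has mean $A_{h_m}$, so (1) gives $\mathbb E\widehat A=A_h$.

**Second moment.** For $a\ge h$ we have $r\ge\delta$, and therefore

$$\|U_a\|_{L^2}\le\frac dr\cdot2La+\frac da\cdot\frac32\sqrt{\frac2d}\,Lr\le5d^{3/4}L.$$

By (5), the last term of (3) has $L^2$ norm at most

$$\frac{\sqrt{2d}}{h_m}\big(\|\nabla\mathcal L(x)\|+Lh_m+\sigma+L\delta\big)\le3\sqrt{2d}\,L.$$

Adding these bounds gives $\|\widehat A\|_{L^2}\le10md^{3/4}L$. ∎

### A.2 Proof of Theorem 1

Smoothness gives $\|\nabla\mathcal L(0)\|\le\sqrt{2L\Delta}$. Every center $x$ used in step 2 lies within $T\eta$ of the origin, so $\|\nabla\mathcal L(x)\|\le6M\gamma$. Since $Lh_m=2^m\gamma/8\ge(6M+S)\gamma$, Lemma 1 applies at every step.

Let $E_t=\widehat g_t-\nabla\mathcal L(\theta_t)$. The quantity $D_\delta(\theta,e_i)$ differs from $\partial_i\mathcal L(\theta;\mathcal B)$ by at most $L\delta$ in $L^2$. After step 1 we therefore have

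$$\|E_t\|_{L^2}\le\sigma/\sqrt B+\sqrt d\,L\delta\le\gamma/16.$$

Each increment in step 2 has conditional mean $g(\theta_t)-g(\theta_{t-1})$. The errors of these increments form a martingale. Between two uses of step 1, its second moment is at most

$$Q\eta^2\cdot100m^2d^{3/2}L^2/b\le\gamma^2/64.$$

Replacing $g$ by $\nabla\mathcal L$ at the two endpoints costs at most $2L\delta\le\gamma/16$. Thus $\mathbb E\|E_t\|\le\gamma/4$ for all $t$.

A normalized step satisfies

$$\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-\eta\|\nabla\mathcal L(\theta_t)\|+2\eta\|E_t\|+L\eta^2/2.$$

Summing gives $\mathbb E\|\nabla\mathcal L(\widehat\theta)\|\le\Delta/(\eta T)+\gamma/2+\gamma/8\le\gamma$. This argument holds for any $Q\ge1$.

If $Q=1$, the algorithm makes $TdB=O(dMS^2)$ single-scale queries. The prescribed $Q$ equals one exactly when $S\le md^{1/4}$. Otherwise $Q\le2S/(md^{1/4})$, and the number of queries is at most

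$$\lceil T/Q\rceil dB+7bT=O(dS^2+md^{5/4}MS).$$

Finally, $m=O(\Lambda)$. ∎

## B Proofs of the Lower Bounds

The hard loss is a binary counter with $T$ states. To leave state $k$, an algorithm must learn a hidden direction $u_k$ from a noisy hint. The hint is confined to a region that is narrow in a few coordinates and has radius about $R$ in the others. The auxiliary notation of Section 4 is not used in this appendix.

### B.1 The Hard Instance

Fix a large universal constant $A$, and then a large universal constant $R_0\ge100$. The parameters are $q\in(0,1]$, $R\in[R_0,d^{1/4}]$, and integers $n\ge R_0$ and $1\le J\le n$ with $Jn\le d/2$. Write

$$x=(y,p),\qquad y\in\mathbb R^{d_0},\quad d_0=d-Jn,\qquad p=(w_1,\dots,w_J),\quad w_j\in\mathbb R^n.$$

Let $\chi$ be a smooth nondecreasing function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\Phi$ be the standard normal distribution function. Put

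$$r(s)=\int_0^s\chi,\qquad\rho(w)=\sqrt{1+\|w\|^2},\qquad\psi(w)=1-\chi(\|w\|^2-1).$$

**Keys.** Take a complete binary tree with $T=2^J$ leaves, numbered from left to right. For $k<T$, *node $k$* is the lowest common ancestor of leaves $k$ and $k+1$. This numbers all internal nodes. Let $j(k)\in\{1,\dots,J\}$ be the height of node $k$.

Node $k$ has a key $v_k\in\{\pm n^{-1/2}\}^n$, and leaf $k$ has a key $u_k\in\{\pm d_0^{-1/2}\}^{d_0}$. All keys are independent and uniform. Their *cones* are

$$\mathcal C(v_k)=\{x:\langle v_k,w_{j(k)}\rangle>\|w_{j(k)}\|/2\},\qquad\mathcal C(u_k)=\{x:\langle u_k,y\rangle>\|y\|/2\}.$$

**Counter.** Let $\ell_j=20n2^{j/2}$. For node $k$, abbreviate $j=j(k)$, $\ell=\ell_j$, $w=w_j$ and $v=v_k$. Define

$$s_k=\ell-\rho(w-\ell v)-\tfrac12\rho(w),\qquad\pi_k=\chi(8s_k/\ell-1).$$

Since $\rho(w-\ell v)\ge\ell-\langle v,w\rangle$ and $\rho$ is 1-Lipschitz,

$$\max\left\{\tfrac\ell2-\tfrac32\rho(w-\ell v),\ -\tfrac32\rho(w)\right\}\le s_k\le\langle v,w\rangle-\tfrac12\rho(w)\le\tfrac12\rho(w).\tag{6}$$

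In particular, $s_k<0$ outside $\mathcal C(v_k)$.

Let $H_0=0$ and $H_j=2H_{j-1}+\ell_j$, so that $H_j\le50n2^j$. Set $h=0$ at the leaves. At node $k$, set

$$h_k=r(s_k)+(1-\pi_k)\,h_{\rm left}+\pi_k\,(h_{\rm right}+H_{j-1}),\tag{7}$$

where left and right denote its children. By induction, $0\le h_k\le H_j$, and $h_k$ depends only on $w_1,\dots,w_j$.

**Gates.** Define a point $p_k\in\mathbb R^{Jn}$ for leaf $k$ as follows. If node $i$ is its ancestor of height $j$, then block $j$ of $p_k$ is $\ell_jv_i$ when the leaf lies in the right subtree of $i$, and is $0$ otherwise. Thus $p_k$ depends only on $v_1,\dots,v_{k-1}$. Let $\psi_k=\psi((p-p_k)/n)$. On its support $\|p-p_k\|\le\sqrt2n$, so (6) gives:

> **(G)** On the support of $\psi_k$, an ancestor $i$ of leaf $k$ has $\pi_i=1$ if the leaf lies in its right subtree, and $\pi_i=0$ otherwise.

Hence the gates have disjoint supports. For $k\ge2$, the support of $\psi_k$ lies in $\mathcal C(v_{k-1})$.

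**Hints.** Let $\kappa_k=\langle u_k,y\rangle-\rho(y)/2$, which is negative outside $\mathcal C(u_k)$. Define

$$c_k=\psi_k\,\chi(\kappa_k)\,\Phi(s_k)\quad(k<T),$$

$$g_k=\psi_k\,\psi(y/R)\,\Phi\big(\lambda_k\langle u_k,y\rangle+\langle\omega_k,p-p_k\rangle+\vartheta_k\big)\quad(k\le T).$$

Here $\lambda_k\sim\mathcal N(1,1)$, $\omega_k\sim\mathcal N(0,I/n^2)$ and $\vartheta_k\sim\mathcal N(0,1)$. The term $g_k$ draws $y$ toward $u_k$. Once $y$ is aligned with $u_k$, the term $c_k$ advances the counter.

**Masking field.** Let $G$ be the centered Gaussian field on $\mathbb R^{d_0}$ with the Matérn covariance $(1+t+t^2/3)e^{-t}$, where $t=\|y-y'\|$ (Rasmussen & Williams, 2006, §4.2). Differentiating the covariance gives

$$\mathbb E\langle\nabla G(y),\nabla G(y')\rangle=\tfrac13\big(d_0(1+t)-t^2\big)e^{-t}.$$

The field has a $C^1$ version, and $Z(y)=R^2d^{-1/2}G(y/R)$ satisfies

$$\mathbb E\|\nabla Z(y)\|^2\le R^2,\qquad\mathbb E\|\nabla Z(y)-\nabla Z(y')\|^2\le\|y-y'\|^2.\tag{8}$$

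The restriction $G_1$ of $G$ to a unit-speed line has spectral density proportional to $(1+\nu^2)^{-3}$. Its Cameron–Martin space is therefore the Sobolev space $H^3(\mathbb R)$. The Cameron–Martin theorem (Bogachev, 1998) gives, for smooth compactly supported $\varphi$ and $\tilde\varphi$,

$$\mathrm{KL}(G_1+\varphi\,\|\,G_1+\tilde\varphi)\le C\sum_{i=0}^3\int\big|(\varphi-\tilde\varphi)^{(i)}\big|^2.\tag{9}$$

**Sample loss.** With $\xi\sim\mathrm{Bernoulli}(q)$, let

$$F=\rho(y)+\sum_j\rho(w_j)-6h_{\rm root}-A\sum_{k<T}c_k-\frac\xi q\Big(A\sum_{k\le T}g_k+Z\Big).\tag{10}$$

A mini-batch consists of independent draws of $\xi$, $G$ and all $\lambda_k,\omega_k,\vartheta_k$. The keys stay fixed. Write $f=\mathbb EF$. The mean of a hint is

$$\mathbb Eg_k=\psi_k\,\psi(y/R)\,\phi\Big(\langle u_k,y\rangle,\frac{p-p_k}n\Big),\qquad\phi(t,e)=\Phi\Big(\frac t{\sqrt{2+t^2+\|e\|^2}}\Big).\tag{11}$$

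The function $\phi$ has bounded first and second derivatives, and $\partial_t\phi>0$. We choose $A$ so that $A\Phi'(16)\ge6$, and so that $A\,\partial_t\phi\ge2$ whenever $|t|\le10$ and $\|e\|\le1$.

### B.2 Regularity and Stationary Points

**Lemma 2.** *There is a universal $C_2\ge1$ such that, for all keys, $F$ satisfies Assumptions 1 and 2 with smoothness $C_2n/\sqrt q$, variance $C_2^2R^2/q$ and gap $C_2nT$.*

*Proof.* The $\rho$ terms are minimized at the origin, so the gap is at most $6H_J+2A\le CnT$.

We have $\|\nabla^2\rho\|\le1/\rho$. Where $\ell/8\le s_k\le\ell/4$, inequality (6) gives $\rho(w)\ge\ell/4$ and $\rho(w-\ell v)\ge\ell/6$. Therefore $\|\nabla\pi_k\|\le C/\ell$ and $\|\nabla^2\pi_k\|\le C/\ell^2$ everywhere.

Let $a_j$ and $b_j$ be the suprema of $\|\nabla h\|$ and $\|\nabla^2h\|$ over all points and all nodes of height $j$. Differentiating (7) gives

$$a_j\le a_{j-1}+C+CH_{j-1}/\ell_j,\qquad b_j\le b_{j-1}+C+Ca_{j-1}/\ell_j+CH_{j-1}/\ell_j^2.$$

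Hence $a_j\le C2^{j/2}$ and $b_j\le Cj\le Cn$.

Each $c_k$ has bounded Hessian. The gradient and Hessian of $g_k$ are bounded by $C(1+|\lambda_k|+\|\omega_k\|)^2$. This quantity has bounded second moment, because $\omega_k$ is Gaussian with $\mathbb E\|\omega_k\|^2\le1$. At most one gate is active at any point. Integrating the Hessian bounds along segments, and using (8) and $\mathbb E(\xi/q)^2=1/q$, proves the smoothness bound. The gradient bounds and (8) prove the variance bound. ∎

**Lemma 3.** *If $\|\nabla f(x)\|\le1/4$, then $x\in\mathcal C(u_T)\cap\mathcal C(v_{T-1})$.*

*Proof.* When differentiating $f$, hold fixed the factors $\psi_k$ and $\psi(y/R)$, and the second argument of $\phi$. This changes the gradient by at most $CA(1/n+1/R)$, which is at most $1/4$ by the choice of $R_0$. Every block of the modified gradient therefore has norm at most $1/2$.

**The point $p$ lies in a gate.** We descend from the root. Suppose we have reached node $i$, of height $j$, and that its ancestors have weights $\pi\in\{0,1\}$ selecting the path to $i$. Then $h_{\rm root}$ depends on $w=w_j$ only through $s_i$. Since $h_{\rm right}+H_{j-1}-h_{\rm left}\ge0$, its derivative in $s_i$ is at least $\chi(s_i)$. By (G), the only term $c_k$ that can contribute to this block is $c_i$. With $\ell=\ell_j$ and $v=v_i$, the block equals

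$$(1+b/2)\nabla\rho(w)+b\,\nabla\rho(w-\ell v),\qquad\text{where }\ b\ge6\chi(s_i)+A\psi_i\chi(\kappa_i)\Phi'(s_i)\ge0.\tag{12}$$

Two situations are impossible.

(a) Suppose $b\ge6$ and $\|w-\ell v\|\ge2$. Then (12) has norm at least $2b/\sqrt5-1-b/2>1$.

(b) Suppose $s_i<1$ and $\|w\|\ge10$. By (6), $w\ne\ell v$. Let $\alpha$ be the angle between $w$ and $\ell v-w$. Projecting $\ell v$ onto the latter vector and using $s_i<1$ gives

$$\|\ell v-w\|+\|w\|\cos\alpha\le\ell<\|\ell v-w\|+\|w\|/2+5/2.$$

Thus $\cos\alpha\le3/4$. The block (12) is a vector of length at least $0.99$ along $w$, minus a nonnegative multiple of $\ell v-w$. Its norm is at least $0.99\sqrt7/4>1/2$.

If $s_i\ge1$, then (a) forces $\|w-\ell v\|<2$, so $\pi_i=1$. If $s_i<1$, then (b) forces $\|w\|<10$, and $\pi_i=0$. The descent therefore continues to a leaf $k$ with $\|p-p_k\|\le10\sqrt J\le n$. At that leaf, $\psi_k=1$.

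**The point $y$ is aligned with $u_k$.** The $y$ block has the form

$$(1+b/2)\nabla\rho(y)-(b+b')u_k,\qquad b\ge0,\quad b'=A\psi(y/R)\,\partial_t\phi\ge0.$$

If $\|y\|\le10$, then $b'\ge2$, and the inner product of this block with $u_k$ is at most $-1$. If $\|y\|\ge10$ and $\kappa_k<1$, then $\langle u_k,y\rangle\le\frac34\|y\|$, and the norm exceeds $1/2$ as in (b). Hence $\kappa_k\ge1$, and $x\in\mathcal C(u_k)$.

**The leaf is the last one.** Suppose $k<T$. Leaf $k$ lies in the left subtree of node $k$, so $\|w_{j(k)}\|<10$. By (6), $|s_k|\le16$. At node $k$, the coefficient in (12) then satisfies $b\ge A\Phi'(16)\ge6$, and (a) gives a contradiction. Thus $k=T$, and (G) gives $x\in\mathcal C(v_{T-1})$. ∎

### B.3 The Information in One Line

Let $u^{(i)}$ denote $u$ with the sign of coordinate $i$ flipped.

**Lemma 4.** *Fix $k$, $p_k$ and any line. Let $P_u$ be the law of the restriction of $Ag_k+Z$ to that line when $u_k=u$. For every $u$,*

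$$\sum_i\mathrm{KL}(P_u\|P_{u^{(i)}})\le C/R^2.$$

*Proof.* Translate so that $p_k=0$, and drop the index $k$. If the line misses the support of $\psi(p/n)\psi(y/R)$, then $P_u$ does not depend on $u$. Otherwise, parametrize it as $(y_0,p_0)+t(z_y,z_p)$, where $(y_0,p_0)$ lies in this support and

$$\|z_y\|^2/R^2+\|z_p\|^2/n^2=1.$$

The product of the two cutoffs becomes a function $\Psi(t)$ that is supported in $[-4,4]$ and has its first three derivatives bounded by $C$.

Put $\mu=(a,b)=(\langle u,y_0\rangle,\langle u,z_y\rangle)$. On the line, $g=\Psi(t)\Phi(X+tY)$, where

$$(X,Y)=\lambda\mu+(X_0,Y_0),\qquad X_0=\langle\omega,p_0\rangle+\vartheta,\quad Y_0=\langle\omega,z_p\rangle.$$

Thus $(X,Y)$ is Gaussian with mean $\mu$ and covariance $\Sigma=\mu\mu^\top+\Sigma_0$. Here $\Sigma_0$ is $e_1e_1^\top$ plus the Gram matrix of $p_0/n$ and $z_p/n$. Flipping coordinate $i$ changes $\mu$ by a vector $\delta_i\in\mathbb R^2$, and

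$$\sum_i\|\delta_i\|^2=\frac4{d_0}\big(\|y_0\|^2+\|z_y\|^2\big)\le\frac{24R^2}d.\tag{13}$$

The right side is at most $24/R_0^2$, so every $\|\delta_i\|$ is small. By (13), it suffices to prove

$$\mathrm{KL}(P_u\|P_{u^{(i)}})\le C\,dR^{-4}\|\delta_i\|^2.\tag{14}$$

**Case 1: $\|z_p\|\ge n/2$ or $|b|\ge\max\{1,|a|/5\}$.** Here the randomness inside $\Phi$ hides the flip.

Under the first condition, $\Sigma_0$ has determinant at least $1/4$ and trace at most $4$. Under the second, $e_1e_1^\top+\mu\mu^\top$ has determinant $b^2$ and trace at most $27b^2$. Either way, $\Sigma\succeq I/27$. Also, $\Sigma\succeq\mu\mu^\top$ gives $\|\Sigma^{-1/2}\mu\|\le1$.

The flip changes the covariance by $\mu\delta_i^\top+\delta_i\mu^\top+\delta_i\delta_i^\top$. After whitening by $\Sigma^{-1/2}$, the changes in both mean and covariance have norm at most $C\|\delta_i\|\le1/2$. The two Gaussian laws therefore have divergence at most $C\|\delta_i\|^2$. The observation is a function of $(X,Y)$ and the independent field $Z$. Data processing and $R^4\le d$ give (14).

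**Case 2: neither condition holds.** Here the field $Z$ hides the flip.

For $|t|\le4$ we have $|b|\le1+|a+tb|$. For $\tau\in[0,1]$, let $(a_\tau,b_\tau)=\mu+\tau\delta_i$ and $(X_\tau,Y_\tau)=\lambda(a_\tau,b_\tau)+(X_0,Y_0)$. Since $\|\delta_i\|\le1$, we get $|b_\tau|\le7+|a_\tau+tb_\tau|$. Consequently,

$$|Y_\tau|\le|X_\tau+tY_\tau|+E,\qquad E=7|\lambda|+|X_0|+5|Y_0|.\tag{15}$$

Condition on $(\lambda,\omega,\vartheta)$. The flip shifts the observation by the function

$$A\Psi(t)\,\lambda\,\langle\delta_i,(1,t)\rangle\int_0^1\Phi'(X_\tau+tY_\tau)\,d\tau.$$

The functions $(1+|s|)^3|\Phi^{(j)}(s)|$ are bounded for $1\le j\le4$. By (15), the shift and its first three derivatives are therefore at most $C(1+E)^4\|\delta_i\|$. They vanish outside $[-4,4]$.

On this line, $Z$ is $R^2d^{-1/2}G_1$ traversed at speed $\|z_y\|/R\in[\sqrt3/2,1]$. By (9), the conditional divergence is at most $CdR^{-4}(1+E)^8\|\delta_i\|^2$. Since $\mathbb E(1+E)^8\le C$, joint convexity of the divergence gives (14). ∎

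Next consider a uniform key $u\in\{\pm D^{-1/2}\}^D$ and a fixed line. The projection of the line onto the block of $u$ lies in a plane through the origin, with some orthonormal basis $e,e'$. If the line meets $\mathcal C(u)$, then $\langle u,e\rangle^2+\langle u,e'\rangle^2>1/4$. Hoeffding's inequality gives

$$\Pr\big(\text{the line meets }\mathcal C(u)\big)\le4e^{-D/16}.\tag{16}$$

**Lemma 5.** *Let $u$ be such a key. An algorithm makes at most $N$ adaptive queries, and the answer law of every possible query satisfies $\sum_i\mathrm{KL}(P_u\|P_{u^{(i)}})\le\iota$ for all $u$. It then names at most $N$ lines. If $D\ge C$, $N\iota\le cD$ and $\log(4N)\le D/32$, then the probability that some named line meets $\mathcal C(u)$ is at most $1/100$.*

*Proof.* Let $W$ be the transcript, including the algorithm's seed, and let $\mathbb P_u$ be its law. Independence of the coordinates of $u$, convexity, and the chain rule give

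$$I(u;W)\le\sum_iI(u_i;W\mid u_{-i})\le\mathbb E_u\sum_i\mathrm{KL}(\mathbb P_u\|\mathbb P_{u^{(i)}})\le N\iota.$$

If $u$ and $W$ were independent, (16) would bound the probability of a hit by $4Ne^{-D/16}\le e^{-D/32}$. Data processing for the hit event bounds its true probability by $32(N\iota+\log2)/D\le1/100$. ∎

### B.4 Proof of Theorem 2

**The term $dS^2$.** Take

$$\mathcal L(\theta;\mathcal B)=\tfrac L2\|\theta\|^2-\langle2\gamma u+\zeta,\theta\rangle,\qquad\zeta\sim\mathcal N(0,\sigma^2I/d),$$

with a uniform key $u$ in dimension $d$. The gap is $2\gamma^2/L\le\Delta$. A line reveals at most a two-dimensional projection of $2\gamma u+\zeta$, so Lemma 5 applies with $\iota=16/S^2$. With at most $cdS^2$ queries, the output therefore lies outside the cone of $u$ with probability at least $0.99$. There $\|\nabla\mathcal L\|\ge\sqrt3\gamma$. Hence $N_{\rm line}\ge cdS^2$.

**Parameters.** Let $n=\lceil C_1\Lambda\rceil$, where the large universal constant $C_1$ is chosen before $C_0$. Set

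$$S'=\frac S{5C_2},\quad R=\min\{S',d^{1/4}\},\quad q=\frac{R^2}{S'^2},\quad\tau=\frac{5C_2\gamma n}{L\sqrt q},\quad T_*=\frac{M\sqrt q}{25C_2^2n^2}.$$

The second term of the theorem has order $T_*dS^2$. If $T_*<2$, it follows from the bound just proved. Otherwise, let $T=2^J$ be the largest power of two not exceeding $T_*$. Condition (4) ensures all the requirements of Section B.1.

By Lemma 2, the loss $\mathcal L(\theta;\mathcal B)=5\gamma\tau F(\theta/\tau)$ satisfies Assumptions 1 and 2. It remains to show that $\mathbb E\|\nabla f(\widehat x)\|\le1/5$ requires $cTdS^2$ line queries to $F$.

Let $N_0=\lfloor c'dS'^2\rfloor$ for a small universal $c'$, and let $N=TN_0/2$. Take any algorithm with fewer than $N$ queries. Append one more query whose line passes through its output.

**Truncated losses.** Obtain $F^{[k]}$ from (10) by making three changes:

- delete $g_i$ for $i>k$;
- delete $c_i$ for $i\ge k$;
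- replace $r(s_i)$ and $\pi_i$ by zero for $i\ge k$.

Then $F^{[k]}$ involves only the keys $u_1,\dots,u_k$ and $v_1,\dots,v_{k-1}$. It involves $u_k$ only through $g_k$. By (6) and (G),

$$F=F^{[k]}\quad\text{outside}\quad\mathcal C(u_k)\cup\mathcal C(v_k)\cup\dots\cup\mathcal C(v_{T-1}).\tag{17}$$

**Simulation.** Run the algorithm against the following oracle, which starts in stage $1$. In stage $k$, if the pending line meets $\mathcal C(u_k)$, the oracle moves to stage $k+1$ and examines the same line again. Otherwise it answers from $F^{[k]}$ with a fresh mini-batch. It stops if it reaches stage $T+1$.

Stages $1,\dots,i$ do not use $v_i$, so the lines answered in those stages are independent of $v_i$. Consider the event that, for some $i$, one of these lines meets $\mathcal C(v_i)$. By (16), its probability is at most

$$4NTe^{-n/16}\le4e^{2\Lambda-n/16}\le1/100.$$

Outside this event, (17) shows that the simulation agrees with the true run on the same mini-batches, until it stops.

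Call a stage *short* if it is completed with fewer than $N_0$ answers. Condition on the history when stage $k$ begins, and on all keys other than $u_k$. The key $u_k$ is still uniform. Consider continuing the algorithm for up to $N_0$ queries with all answers taken from $F^{[k]}$. This continuation agrees with the simulation until a line first meets $\mathcal C(u_k)$.

Each answer in the continuation can be generated from $\xi$, from independent noise, and, when $\xi=1$, from the restriction of $Ag_k+Z$. Lemma 4 therefore gives $\iota=Cq/R^2=C/S'^2$. By (4) and the choice of $c'$, Lemma 5 applies with $N_0$ queries. Hence stage $k$ is short with probability at most $1/100$.

Reaching stage $T+1$ with at most $N$ answers requires at least $T/2$ short stages. By Markov's inequality, this has probability at most $2/100$.

Thus, with probability at least $0.97$, the two runs agree and the final line is answered in some stage $k\le T$. If $k<T$, this line misses $\mathcal C(v_{T-1})$. If $k=T$, it misses $\mathcal C(u_T)$. In both cases Lemma 3 gives $\|\nabla f(\widehat x)\|>1/4$. Therefore $\mathbb E\|\nabla f(\widehat x)\|>1/5$ on average over the keys, and so for some fixed choice of keys. ∎

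### B.5 Proof of Theorem 3

Use the population loss $f$ of Section B.1 with $R=R_0$. Replace the sample loss by

$$f(x)+\langle\zeta,x\rangle,\qquad\zeta\sim\mathcal N\big(0,S^2I/(25d)\big).$$

Choose $n$, $\tau$ and $T_*$ as in Section B.4, with $q=1$. If $T_*<2$, the claim follows from $N_{\rm mix}\ge N_{\rm line}\ge cdS^2$. Otherwise choose $T$ as before. The rescaled instance then satisfies Assumptions 1 and 2.

Run the same simulation, with $f^{[k]}=\mathbb EF^{[k]}$ plus the linear noise. In stage $k$, a mixture query returns

$$\int\langle\nabla f^{[k]}(x+tz),z\rangle\,\nu(dt)+\langle\zeta,z\rangle,\qquad\nu=\sum_i\beta_i\,\mathrm{Unif}[-\epsilon_i,\epsilon_i].$$

Because the weights are nonnegative and sum to one, $\nu$ is a probability measure.

By (11), the part of $f^{[k]}$ that involves $u_k$ has the form $\Gamma(x,\langle u_k,y\rangle)$. The function $\Gamma$ has bounded first and second derivatives, and vanishes for $\|y\|>2R_0$. Flipping coordinate $i$ of $u_k$ changes the integrand at a point $(y,p)$ by at most

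$$Cd^{-1/2}\big(|y_i|+|(z_y)_i|\big)\,\mathbf 1\{\|y\|\le2R_0\}.$$

The squares of these changes sum to at most $C/d$. By Jensen's inequality, the same bound holds for the changes in the integral. The noise $\langle\zeta,z\rangle$ is Gaussian with variance $S^2/(25d)$, so $\iota=C/S^2$.

The rest of Section B.4 applies unchanged and gives $N_{\rm mix}\ge cTdS^2\ge c\Lambda^{-2}dMS^2$. ∎
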